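\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\widehat b_n}
\newcommand{\hbeta}{\widehat\beta_n}
\newcommand{\toL}{\overset{\mathcal L}{\longrightarrow}}

\begin{document}

\title{\textbf{On which Poisson regression designs do the minimum density power divergence estimator and its Wald-type tests work?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Wald-type tests for fixed-design regression rest on the minimum density power divergence estimator, which depends on the dominating measure. We ask on which Poisson regression designs these procedures work, and whether the measure matters. We assume that the true means stay away from zero and that the tuning parameter satisfies $0<\tau\le1$. With counting measure, the estimator is consistent if and only if the divergences between the true parameter and any other parameter have an infinite sum. This fails on simple designs where maximum likelihood succeeds. For means growing like $i^\gamma$, the test of a simple hypothesis has its chi-square limit if and only if $\gamma\tau\le2$. Among doubling measures, those comparable to $(1+y)^{-1/2}$ give chi-square limits on all designs with vanishing leverage. For every other such measure there are designs with vanishing leverage on which a true null hypothesis is rejected with probability tending to one.
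\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent Poisson variables with means $\mu_i(\beta)=\exp(o_i+x_i^T\beta)$, $\beta\in\R^k$, where the design points $x_i$ and the offsets $o_i$ are fixed. Write $p_\lambda(y)=e^{-\lambda}\lambda^y/y!$. With respect to a measure with masses $\nu(y)>0$, the Poisson density is $f_\lambda=p_\lambda/\nu$, and $Y_i$ has density $f_{i,\beta}=f_{\mu_i(\beta)}$. The density power divergence of \citet{BHHJ} is
\[
d_\tau(g,f)=\sum_y\Big\{f^{1+\tau}(y)-\Big(1+\frac1\tau\Big)g(y)f^\tau(y)+\frac1\tau g^{1+\tau}(y)\Big\}\nu(y).
\]
Following \citet{GB13}, the minimum density power divergence estimator (MDPDE) $\hbeta$ is the minimizer of
\[
\sum_{i=1}^nV(Y_i,\mu_i(\beta)),\qquad
V(y,\lambda)=\frac{A(\lambda)}{1+\tau}-\frac{f_\lambda^\tau(y)}{\tau},\qquad
A(\lambda)=\sum_yp_\lambda(y)f_\lambda^\tau(y).
\]
Put $\psi(y,\lambda)=(y-\lambda)f^\tau_\lambda(y)$, $J(\lambda)=E_\lambda[(Y-\lambda)\psi(Y,\lambda)]$ and $Q(\lambda)=\mathrm{Var}_\lambda\,\psi(Y,\lambda)$. The sandwich matrix of the MDPDE is
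\[
\Sigma_n(\beta)=\Psi_n^{-1}\Omega_n\Psi_n^{-1},\qquad
\Psi_n=\sum_{i=1}^nJ(\mu_i(\beta))x_ix_i^T,\qquad
\Omega_n=\sum_{i=1}^nQ(\mu_i(\beta))x_ix_i^T ,
\]
and the Fisher information is $F_n=\sum_{i\le n}\mu_i(\beta)x_ix_i^T$.

\citet{BGMP} constructed robust Wald-type tests from the MDPDE and its sandwich matrix. They leave the dominating measure to convenience, and use counting measure for Poisson regression. Their illustrations include a divergent design, with covariate $i$, and a convergent one, with covariates $1/i$ and $1/i^2$. The likelihood does not depend on $\nu$, but $V$ does. Under counting measure the $i$-th summand has size $\mu_i^{-\tau/2}$, so the most informative counts can change the objective function least. This raises the question of the present paper: \emph{on exactly which designs does the method work, and does the dominating measure change the answer?} We obtain three main results.
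\begin{enumerate}
\item With counting measure, the MDPDE is consistent at $\beta_0$ if and only if $\sum_id_\tau(f_{i,\beta_0},f_{i,\beta})=\infty$ for every $\beta\ne\beta_0$ (Theorem \ref{T:iff}). No growth, eigenvalue or compactness condition is imposed.
\item The tests have their chi-square limits on all designs with vanishing leverage if and only if $\nu(y)\asymp(1+y)^{-1/2}$. The same condition characterizes design-free bounds on the loss of power and on the influence function (Theorem \ref{T:nu}).
\item With counting measure and means of order $i^\gamma$, the estimator and the test work exactly when $\gamma\tau\le2$ (Theorem \ref{T:power}).
\end{enumerate}

The existing theory \citep{GB13,GB16} gives sufficient conditions for some root of the estimating equation to be consistent and asymptotically normal, and \citet{JRBG} bound the breakdown point. We know of no earlier necessary and sufficient condition for consistency. Our criterion resembles the dichotomy of \citet{Kak} and the condition of \citet{Wu} for nonlinear least squares. Its necessity has a different cause, since it fails in models that do admit consistent estimators. \citet{BC} have risk bounds for $\rho$-estimators on arbitrary designs. These contain a factor $\log n$, which a sharp criterion cannot afford. We avoid it by using local envelopes, as in \citet{GK}, and we bound the envelopes with an Auerbach basis. Related bounds for truncated quadratic losses appear in \citet{CWW}.

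The closest work on the dominating measure is \citet{Mar}. For exponential regression with bounded covariates, she compares power transformations of the response and shows that the logarithm removes the loss of efficiency caused by heterogeneity. \citet{BW} observed that averaged proper scores weight observations according to their scale. Here the measure decides consistency and level as well. For $\nu(y)=p_y(y)$ the MDPDE minimizes a corrected bounded function of the deviance. It is therefore of the type studied for random covariates by \citet{BY} and \citet{BBR}, and it is close in spirit to the estimators of \citet{VY14,VY26}. We claim no novelty for that form of loss.

Section \ref{S:cons} treats consistency and Section \ref{S:tests} treats the tests. Section \ref{S:ex} works out three examples, and Section \ref{S:end} discusses the choice of $\tau$ and $\nu$. The estimates for a single observation are proved in Appendix \ref{S:app}.

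\section{Consistency of the MDPDE under arbitrary fixed designs}\label{S:cons}

The following assumptions hold throughout.
\begin{itemize}
\item $0<\tau\le1$, and $x_1,\dots,x_n$ span $\R^k$ for large $n$.
\item The true means $\mu_i=\mu_i(\beta_0)$ are at least $\mu_*$, for some constant $\mu_*\in(0,1]$.
\item $\nu$ is \emph{doubling}: $\nu(y)/\nu(y')$ is bounded over all pairs with $1/2\le(1+y)/(1+y')\le2$.
\end{itemize}
We call $\nu$ \emph{balanced} if $\nu(y)\asymp(1+y)^{-1/2}$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $k,\tau,\nu,\mu_*$ unless stated otherwise. Matrices are evaluated at $\beta_0$ by default and are compared in the Loewner order. The MDPDE is any measurable global minimizer. If no minimizer exists, every minimizing sequence diverges, and we set $|\hbeta|$ and the test statistics equal to $\infty$.

\subsection{A bound that does not depend on the design}

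Let $K(y,\lambda)=y\log(y/\lambda)-y+\lambda$. For $\lambda\ge0$ let $w(\lambda)=\{p_y(y)/\nu(y)\}^\tau$ with $y=\lfloor\lambda\rfloor$, where $p_0(0)=1$. Then
\begin{equation}\label{fac}
f_\lambda^\tau(y)=w(y)e^{-\tau K(y,\lambda)}.
\end{equation}
By Stirling's formula $p_y(y)\asymp(1+y)^{-1/2}$. Hence $w(\lambda)\asymp(1+\lambda)^{-\tau/2}$ for counting measure, and $\nu$ is balanced exactly when $w\asymp1$. Put $w_i=w(\mu_i)$ and, for a finite set $I$ of indices,
\[
G_i(u)=V(Y_i,\mu_ie^u)-V(Y_i,\mu_i),\quad d_i(u)=EG_i(u),\quad
H_I(b)=\sum_{i\in I}G_i(x_i^Tb),\quad \Delta_I(b)=EH_I(b).
\]
We write $H_n,\Delta_n$ when $I=\{1,\dots,n\}$. Thus $\hb=\hbeta-\beta_0$ minimizes $H_n$, $H_n(0)=0$, and $(1+\tau)d_i(x_i^Tb)=d_\tau(f_{i,\beta_0},f_{i,\beta_0+b})$. We also have
\begin{equation}\label{rev}
\text{for each $u\ne0$ there is a value of $Y_i$ at which $G_i(u)<0$,}
\end{equation}
because $G_i(u)$ has negative mean when $Y_i$ is Poisson with mean $\mu_ie^u$.

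\begin{lemma}\label{L:one}
We have $A(\lambda)\asymp w(\lambda)$ for $\lambda>0$. There are functions $B_i$ of $Y_i$, with $B_i\ge w_i+w(Y_i)$ and $EB_i^2\le Cw_i^2$, such that the following hold.
\begin{enumerate}
\item[(a)] For all $u$, $|f^\tau_{\mu_ie^u}(Y_i)-f^\tau_{\mu_i}(Y_i)|\le CB_i\min(1,\sqrt{\mu_i}|u|)$ and $G_i(u)\ge-CB_i$. If $|u|\le1$, then $|G_i(u)|\le CB_i$. If $\sqrt{\mu_i}|u|\le1$, then $|G_i^{(j)}(u)|\le C\mu_i^{j/2}B_i$ for $j=1,2,3$.
\item[(b)] The variable $G_i'(0)=E\psi(Y_i,\mu_i)-\psi(Y_i,\mu_i)$ satisfies $|G_i'(0)|\le Cw_i\sqrt{\mu_i}$ and has variance $Q(\mu_i)\asymp w_i^2\mu_i$. Also $EG_i''(0)=J(\mu_i)\asymp w_i\mu_i$. If $\sqrt{\mu_i}|u|\le1$, then $J(\mu_ie^u)/J(\mu_i)$ and $Q(\mu_ie^u)/Q(\mu_i)$ differ from $1$ by at most $C\sqrt{\mu_i}|u|$.
\item[(c)] For all $u$, $d_i(u)\asymp\min(1,\mu_iu^2)\{w_i+w(\mu_ie^u)\}$.
\item[(d)] Let $\nu$ be counting measure. Then $A'<0$. For all $u\in\R$ and $|v|\le\mu_i^{-1/2}$, we have $|G_i'(u)|\le C\sqrt{\mu_i}B_i$ and $(v-u)G_i'(u)\le CB_i$.
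\end{enumerate}
\end{lemma}

We use the following maximal inequality \citep[Corollary 4.10 and (7.10)]{Pol}. Let $\phi_i(b)$ be finitely many independent continuous processes with envelopes $\Phi_i$. Suppose that for every outcome, every set of $N$ indices and all thresholds $t_i$, the indicators of $\phi_i(b)>t_i$ take fewer than $2^N$ joint values as $b$ varies. Then $E\sup_b|\sum_i\{\phi_i(b)-E\phi_i(b)\}|^2\le C_N\sum_iE\Phi_i^2$.

Take $\phi_i(b)=f^\tau_{i,\beta_0+b}(Y_i)-f^\tau_{i,\beta_0}(Y_i)$. Since $K(y,\mu e^u)$ is convex in $u$, the set $\{b:\phi_i(b)>t_i\}$ is determined by at most two hyperplanes. An arrangement of $2N$ hyperplanes in $\R^k$ has $O(N^k)$ faces, so $N$ can be chosen to depend only on $k$. By Lemma \ref{L:one}(a), if $|x_i^Tb|\le U_i$ on a set $S$, then
\begin{equation}\label{max}
E\sup_{b\in S}|H_I(b)-\Delta_I(b)|^2\le C\sum_{i\in I}w_i^2\min(1,\mu_iU_i^2).
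\end{equation}

Now let $S=\{b:|b|\le T,\ \Delta_I(b)\le r\}$ with $T,r>0$. This is a compact neighbourhood of $0$. Choose $b_1,\dots,b_k\in S$ to maximize $|\det(b_1,\dots,b_k)|$. By Cramer's rule, each $b\in S$ equals $\sum_ja_jb_j$ with all $|a_j|\le1$. So $U_i=\sum_j|x_i^Tb_j|$ bounds $|x_i^Tb|$ on $S$, and Lemma \ref{L:one}(c) gives
\begin{equation}\label{env}
\sum_{i\in I}w_i\min(1,\mu_iU_i^2)\le k\sum_{j=1}^k\sum_{i\in I}w_i\min\{1,\mu_i(x_i^Tb_j)^2\}\le Cr .
\end{equation}

\begin{theorem}\label{T:free}
Suppose that $w$ is bounded. For every design, every finite $I$ and every $R>0$,
\[
P\big\{H_I(b)>\tfrac12\Delta_I(b)\ \text{ for all $b$ with }\Delta_I(b)>R\big\}\ge1-C/R .
\]
\end{theorem}

\begin{proof}
Combining (\ref{max}) with (\ref{env}) and letting $T\to\infty$ gives $E\sup_{\Delta_I\le r}|H_I-\Delta_I|^2\le Cr$. If $H_I\le\Delta_I/2$ at a point where $2^jR<\Delta_I\le2^{j+1}R$, then $|H_I-\Delta_I|\ge2^{j-1}R$ there. By Markov's inequality this has probability at most $C/(2^jR)$. Sum over $j\ge0$.
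\end{proof}

In particular, if $\Delta_n>R$ outside a bounded set, then with probability at least $1-C/R$ a minimizer exists and all minimizers lie in that set.

\subsection{A necessary and sufficient condition}

For the necessity part we must show that a minimizer near $0$ can be improved. The next lemma bounds what the later observations can charge for moving it a fraction $t$ of the way towards a point $v$.

\begin{lemma}\label{L:move}
Let $\nu$ be counting measure. There is a constant $C_0=C_0(k,\tau,\mu_*)$ with the following property. If $I$ is finite, $0<t\le1/2$ and $\Delta_I(v)\le t$, then with probability at least $1/2$,
\[
H_I((1-t)b+tv)\le H_I(b)+C_0t\qquad\text{for all $b$ with $|b|\le1$ and $H_I(b)\le1$.}
\]
\end{lemma}

\begin{proof}
By Theorem \ref{T:free} there is a constant $R\ge2$ such that, with probability at least $3/4$, all these $b$ lie in $S=\{|b|\le1,\ \Delta_I(b)\le R\}$. Take $b_j$ and $U_i$ as in (\ref{env}). For $b\in S$ write $u_i=x_i^Tb$, $v_i=x_i^Tv$, $u_i(s)=u_i+s(v_i-u_i)$ and $D_i=G_i(u_i(t))-G_i(u_i)$. We split $I$ into three groups. In each we bound $\sum D_i$ by a nonnegative variable that does not depend on $b$ and has mean at most $Ct$. Markov's inequality then completes the proof.

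\emph{Group 1: $\sqrt{\mu_i}|v_i|>1$.} The function $A$ is monotone and positive, and $u_i(t)$ lies between $u_i$ and $v_i$. With (\ref{fac}) this gives $D_i\le A(\mu_ie^{v_i})+w(Y_i)/\tau$. By Lemma \ref{L:one}(c) the mean of this bound is at most $Cd_i(v_i)$, and $\sum d_i(v_i)\le t$.

\emph{Group 2: $\sqrt{\mu_i}|v_i|\le1<\sqrt{\mu_i}U_i$.} For $0\le s\le t$, Lemma \ref{L:one}(d) gives
\[
\frac{d}{ds}G_i(u_i(s))=\frac{v_i-u_i(s)}{1-s}\,G_i'(u_i(s))\le CB_i .
\]
So $D_i\le CtB_i$. The sum of $w_i$ over this group is at most $CR$ by (\ref{env}).

\emph{Group 3: $\sqrt{\mu_i}|v_i|\le1$ and $\sqrt{\mu_i}U_i\le1$.} With all sums over this group, put $\xi=\sum G_i'(0)x_i$. Lemma \ref{L:one}(a) gives
\[
\sum D_i\le t\Big(|\xi^Tv|+\sum_{j=1}^k|\xi^Tb_j|\Big)+Ct\sum B_i\mu_i(U_i^2+v_i^2).
\]
By (\ref{env}) and Lemma \ref{L:one}(c), $\sum w_i\mu_i(U_i^2+v_i^2)\le C$. This bounds the mean of the last sum. By Lemma \ref{L:one}(b) it also bounds the variances of the centred variables $\xi^Tv$ and $\xi^Tb_j$.
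\end{proof}

\begin{theorem}\label{T:iff}
Let $\nu$ be counting measure and let $(o_i,x_i)_{i\ge1}$ be any design. The following are equivalent.
\begin{enumerate}
\item[(i)] $\hbeta\to\beta_0$ in probability.
\item[(ii)] $\sum_{i=1}^\infty d_\tau(f_{i,\beta_0},f_{i,\beta})=\infty$ for every $\beta\ne\beta_0$.
\item[(iii)] For every $\beta\ne\beta_0$,
\begin{equation}\label{series}
\sum_{i=1}^\infty\frac{\min\big[1,\ \mu_i\{x_i^T(\beta-\beta_0)\}^2\big]}{\big[1+\min\{\mu_i,\mu_i(\beta)\}\big]^{\tau/2}}=\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (ii) and (iii) are equivalent by Lemma \ref{L:one}(c). Suppose that they hold. The partial sums of (\ref{series}) are continuous in $b=\beta-\beta_0$ and increase to infinity, so by Dini's argument they diverge uniformly on each sphere $|b|=\epsilon$. They are also nondecreasing along rays from $0$. Hence $\inf_{|b|\ge\epsilon}\Delta_n(b)\to\infty$, and Theorem \ref{T:free} gives (i).

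Conversely, suppose that $\sum_id_i(v_i)<\infty$, where $v_i=x_i^Tv$ and $v\ne0$. We show that (i) fails.

\emph{Case 1: $\sum_iw_i\sqrt{\mu_i}|v_i|<\infty$.} If (i) holds, then $\hb\to0$ almost surely along a subsequence. A minimizer satisfies $\sum_{i\le n}v_iG_i'(x_i^T\hb)=0$. By Lemma \ref{L:one}(d) the terms are dominated by $C|v_i|\sqrt{\mu_i}B_i$, which is almost surely summable. Passing to the limit gives $\sum_iv_iG_i'(0)=0$ almost surely. This is impossible, because the $G_i'(0)$ are independent and nondegenerate, and some $v_i$ is nonzero.

\emph{Case 2: $\sum_iw_i\sqrt{\mu_i}|v_i|=\infty$.} The bound and the variance in Lemma \ref{L:one}(b) imply $E|G_i'(0)|\ge cw_i\sqrt{\mu_i}$. As $G_i'(0)$ is centred, there is a value of $Y_i$ at which $v_iG_i'(0)\le-cw_i\sqrt{\mu_i}|v_i|$. We can therefore make the following choices, in order:
\begin{itemize}
\item $m_0$ and values $y_1,\dots,y_{m_0}$ at which $\sum_{i\le m_0}v_iG_i'(0)<-(C_0+2)$;
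\item $t\in(0,1/2]$ such that $H_{m_0}(tv)\le-(C_0+2)t$ at these values;
\item $m\ge m_0$ such that $\sum_{i>m}d_i(v_i)\le t$;
\item values $y_i$, $m_0<i\le m$, at which $G_i(tv_i)\le0$, using (\ref{rev}).
\end{itemize}
The event $\mathcal A=\{Y_i=y_i,\ i\le m\}$ has positive probability. On it $H_m$ is a fixed continuous function with $H_m(0)=0$ and $H_m(tv)\le-(C_0+2)t$. So there is $\epsilon\in(0,1]$ such that, for $|b|\le\epsilon$,
\[
H_m(b)\ge-1,\qquad H_m((1-t)b+tv)\le H_m(b)-(C_0+1)t .
\]
Let $n>m$ and $I=\{m+1,\dots,n\}$. Suppose that both $\mathcal A$ and the event of Lemma \ref{L:move} occur; these events are independent. If $b$ minimizes $H_n$ and $|b|\le\epsilon$, then $H_I(b)=H_n(b)-H_m(b)\le1$. Hence $H_n((1-t)b+tv)\le H_n(b)-t$, a contradiction. Thus $P(|\hb|>\epsilon)\ge P(\mathcal A)/2$ for all $n>m$.
\end{proof}

The denominator in (\ref{series}) comes from counting measure. With a balanced measure it disappears, and the resulting condition cannot be improved by any estimator.

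\begin{theorem}\label{T:bal}
If $\nu$ is balanced and $\lambda_{\min}(F_n)\to\infty$, then $\hbeta\to\beta_0$ in probability. If $\lambda_{\min}(F_n)$ is bounded, there is $\beta\ne\beta_0$ such that no estimator is consistent at both $\beta_0$ and $\beta$.
\end{theorem}

\begin{proof}
For balanced $\nu$ we have $d_i(u)\asymp\min(1,\mu_iu^2)$. So $b^TF_nb\to\infty$ implies $\Delta_n(b)\to\infty$, and the first part of the preceding proof applies. If $\lambda_{\min}(F_n)$ is bounded, compactness gives a unit vector $b$ with $\sum\mu_i(x_i^Tb)^2<\infty$. Then $x_i^Tb\to0$, so the Hellinger affinity $\exp\{-\frac12\sum\mu_i(e^{x_i^Tb/2}-1)^2\}$ of the laws at $\beta_0$ and $\beta_0+b$ is positive. Product laws with equivalent factors and positive affinity are equivalent \citep{Kak}.
\end{proof}

\section{Wald-type tests and the dominating measure}\label{S:tests}

In this section the design, $\beta_0$ and the hypothesis may change with $n$, while $k$ and $\mu_*$ are fixed.

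\subsection{Simple and composite null hypotheses}

We use the statistics of \citet{BGMP} with the finite-sample sandwich matrix, as they do in their Poisson examples.

\begin{definition}
The Wald-type statistics for $H_0:\beta=\beta_0$ and for $H_0:L\beta=l_0$, where $L$ is an $r\times k$ matrix of rank $r$, are
\[
W_n^0=(\hbeta-\beta_0)^T\Sigma_n^{-1}(\beta_0)(\hbeta-\beta_0),\qquad
W_n=(L\hbeta-l_0)^T\{L\Sigma_n(\hbeta)L^T\}^{-1}(L\hbeta-l_0).
\]
We say that the tests are \emph{valid} if $W_n^0\toL\chi^2_k$, and $W_n\toL\chi^2_r$ whenever $L\beta_0=l_0$.
\end{definition}

Put $\|b\|_n=\max_{i\le n}\sqrt{\mu_i}|x_i^Tb|$ and $\ell_n=\max_{i\le n}\mu_ix_i^T\Psi_n^{-1}x_i$, so that $\|b\|_n^2\le\ell_n\,b^T\Psi_nb$. By Lemma \ref{L:one}(b) and (c),
\begin{equation}\label{loc}
\Delta_n(b)\ge\frac{c\,b^T\Psi_nb}{\max(1,\|b\|_n^2)}\ge\frac{c\min(1,\|b\|_n^2)}{\ell_n}.
\end{equation}

\begin{lemma}\label{L:local}
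Suppose that $\Omega_n\asymp\kappa_n\Psi_n$ for some scalars $\kappa_n$, with constants free of $n$, and that
\begin{equation}\label{lind}
\max_{i\le n}J(\mu_i)x_i^T\Psi_n^{-1}x_i\to0,\qquad\max_{i\le n}Q(\mu_i)x_i^T\Omega_n^{-1}x_i\to0 .
\end{equation}
\begin{enumerate}
\item[(a)] $Z_n=-\Omega_n^{-1/2}\nabla H_n(0)\toL\mathcal N(0,I_k)$.
\item[(b)] If $\delta_n\to0$, then $W_n^0=|Z_n|^2+o_P(1)$ on the event $\{\|\hb\|_n\le\delta_n\}$.
\item[(c)] The tests are valid if $\|\hb\|_n\to0$ in probability. This holds if $w$ is bounded and $\ell_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $Z_n$ has covariance $I_k$. Its summands are independent and centred, and they are uniformly $o(1)$ by Lemma \ref{L:one}(b) and (\ref{lind}). This proves (a).

Change coordinates so that $\Psi_n=I_k$. This leaves the statistics unchanged and multiplies $Z_n$ by a nonrandom orthogonal matrix. Now $\Sigma_n=\Omega_n\asymp\kappa_nI_k$. The numbers $a_i=w_i\mu_i|x_i|^2$ satisfy $\sum a_i\le C$ and $\max a_i\to0$. The matrix $\nabla^2H_n(0)$ has mean $I_k$, and its entries have variance at most $C\sum a_i^2\to0$. On $\|b\|_n\le\delta_n$, the matrix $\nabla^2H_n(b)$ differs from it by at most $C\delta_n\sum B_i\mu_i|x_i|^2=o_P(1)$.

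On the event in (b), the equation $\nabla H_n(\hb)=0$ therefore gives $\hb=\{I_k+o_P(1)\}\Omega_n^{1/2}Z_n$. Since $\Omega_n$ has bounded condition number, $\Sigma_n^{-1/2}\hb=Z_n+o_P(1)$, which proves (b).

On the same event, Lemma \ref{L:one}(b) gives $\Psi_n(\hbeta)=I_k+O(\delta_n)$ and $\Omega_n(\hbeta)=\Omega_n+O(\kappa_n\delta_n)$. So $\Sigma_n(\hbeta)=\Sigma_n+o(\kappa_n)$ and $W_n=|P_nZ_n|^2+o_P(1)$, where $P_n$ is the orthogonal projection onto the range of $\Sigma_n^{1/2}L^T$. Along any subsequence on which $P_n$ converges, $|P_nZ_n|^2\toL\chi^2_r$. This proves the first claim of (c). The second follows from (\ref{loc}) and Theorem \ref{T:free}.
\end{proof}

\subsection{Level, power and influence function}

Let $h_{ni}=\mu_ix_i^TF_n^{-1}x_i$ be the classical leverages and let $h_n=\max_{i\le n}h_{ni}$. The maximum likelihood estimator is asymptotically normal when $\max_{i\le n}x_i^TF_n^{-1}x_i\to0$ \citep{FK}, and so in particular when $h_n\to0$.

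\citet{BGMP} assess a test through its null distribution, its non-centrality parameter $d^T\Sigma_n^{-1}d$ at a local shift $d$, and its second order influence function. In our normalization the last of these, for contamination of $Y_i$ at the point $t$, is
\[
IF_i^{(2)}(t)=2\{\psi(t,\mu_i)-E\psi(Y_i,\mu_i)\}^2\,x_i^T\Omega_n^{-1}x_i .
\]
The next theorem shows that all three criteria select the same measures.

\begin{theorem}\label{T:nu}
For a doubling measure $\nu$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\nu(y)\asymp(1+y)^{-1/2}$.
\item[(ii)] For every $k$, the tests are valid on every sequence of designs with $h_n\to0$.
\item[(iii)] There is $C$ such that $\Sigma_n\le CF_n^{-1}$ for every design.
\item[(iv)] There is $C$ such that $\sup_tIF_i^{(2)}(t)\le Ch_{ni}$ for every design and every $i$.
\end{enumerate}
If (i) fails, as it does for counting measure, there is a sequence of designs with $k=1$ and $h_n\to0$ on which $W_n^0\to\infty$ in probability under the null hypothesis.
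\end{theorem}

\begin{proof}
Under (i) we have $w\asymp1$, so $J(\mu_i)\asymp Q(\mu_i)\asymp\mu_i$ and $\Psi_n\asymp\Omega_n\asymp F_n$. This gives (iii), and with the bound on $G_i'(0)$ it gives (iv). The number $\ell_n$ and the maxima in (\ref{lind}) are $O(h_n)$, so Lemma \ref{L:local} gives (ii).

Suppose that (i) fails. For each integer $m\ge1$ there are $\mu'\ge m^4$ and $\mu\ge1$ with
\[
\rho:=w(\mu)/w(\mu')\ge m^3 .
\]
Indeed, if $\sup w=\infty$, take $\mu'=m^4$ and then choose $\mu$. If $\inf w=0$, take $\mu=1$ and then choose $\mu'$. Write $w'=w(\mu')$. Below $k=1$, $\beta_0=0$, and the means are set by the offsets.

First take two observations, with $(\mu_1,x_1)=(\mu',1/\sqrt{\mu'})$ and $(\mu_2,x_2)=(\mu,1/\sqrt{\rho\mu})$. Then $F_2\asymp1$, $\Psi_2\asymp w'$ and $\Omega_2\asymp Q(\mu)x_2^2\asymp\rho w'^2$. So $\Sigma_2F_2\asymp\rho$, and (iii) fails. Also $\sup_tIF_2^{(2)}(t)\ge2Q(\mu)x_2^2/\Omega_2\ge c$ while $h_{22}\le1/\rho$, so (iv) fails.

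Next take $n=2m$; for odd $n$, add an observation with $x_i=0$. Give $m$ observations mean $\mu'$ and covariate $1/\sqrt{\mu'}$. Give the other $m$ mean $\mu$ and covariate $1/(\rho\sqrt{m\mu})$. Then
\[
h_n\le1/m,\qquad\Psi_n\ge cmw',\qquad\Omega_n\le Cmw'^2,\qquad\Sigma_n\le C/m .
\]
Let $|b|\le m^2$. In the first group $|x_ib|\le1$, so this group contributes at most $C\sum B_i=O_P(mw')$ to $|H_n(b)|$. In the second group $\sqrt\mu|x_ib|\le1$. By Taylor's formula its contribution is $w'b\,\zeta_m+O_P(w'm^4/\rho)$, where $\zeta_m=\sum G_i'(0)/\{w(\mu)\sqrt{m\mu}\}$, summed over that group. Hence
\[
H_n(b)/w'=b\,\zeta_m+O_P(m)\qquad\text{uniformly in }|b|\le m^2 .
\]
By Lemma \ref{L:one}(b) and the central limit theorem, both $\zeta_m$ and $1/\zeta_m$ are $O_P(1)$. So $H_n/w'$ is $O_P(m)$ uniformly on $|b|\le m$, whereas at one of the points $\pm m^2$ it equals $-m^2|\zeta_m|+O_P(m)$. With probability tending to one, therefore, $|\hb|>m$ and $W_n^0\ge cm^3$. This proves the last assertion, and (ii) fails.
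\end{proof}

In the last construction the second group holds a vanishing share of the Fisher information, yet it determines the estimate. The conclusion is the same if the minimization is restricted to $|b|\le m^2$, so it does not rely on our convention about non-existence.

\section{Examples and Illustrations}\label{S:ex}

In this section $\nu$ is counting measure. Each of the three main designs satisfies $\max_{i\le n}x_i^TF_n^{-1}x_i\to0$. So the maximum likelihood estimator is consistent and asymptotically normal on each, and a balanced MDPDE is consistent by Theorem \ref{T:bal}.

\subsection{A convergent covariate with growing exposure}\label{S:conv}

Let $\mu_i(\beta)=i\exp(\beta/i)$ and $\beta_0=0$. Here $F_n=\sum_{i\le n}1/i$ and $h_n=1/F_n\to0$, so the balanced tests are valid. The terms of (\ref{series}) have order $i^{-1-\tau/2}$. By Theorem \ref{T:iff}, the usual MDPDE is inconsistent for every $\tau\in(0,1]$.

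No other root of the estimating equation does better. For $|b|\le1$, Lemma \ref{L:one}(a) gives $|H_n'(b)-H_n'(0)|\le C|b|\sum_iB_i/i$, and this series converges almost surely. The summands of $H_n'(0)$ have variances of order $i^{-1-\tau}$, so $H_n'(0)$ converges almost surely to a nondegenerate limit. Hence no sequence of roots of $H_n'$ tends to $0$ in probability.

\subsection{The divergent design}

When the weights are summable, the failure occurs on a fixed event. If $\sum w_i<\infty$, then $\sum B_i<\infty$ almost surely. Since $G_i\ge-CB_i$, the limit $H_\infty(b)=\lim_nH_n(b)\in(-\infty,\infty]$ then exists for all $b$. Put
\[
\mathcal E=\{\inf_bH_\infty(b)<0\},\qquad\pi=P(\mathcal E).
\]

\begin{theorem}\label{T:sum}
Suppose that $x_{i1}=1$ for all $i$ and that $\sum_i\mu_i^{-\tau/2}<\infty$. Then $\pi>0$, and $\liminf_n|\hbeta-\beta_0|>0$ almost surely on $\mathcal E$. If also $\lambda_{\min}(\sum_{i\le n}x_ix_i^T)\to\infty$, then $W_n^0\to\infty$ almost surely on $\mathcal E$.
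\end{theorem}

\begin{proof}
By (\ref{rev}), choose $y_1$ at which $G_1(1)=-2\epsilon<0$. Since $|G_i(1)|\le CB_i$, there is $m$ such that $\sum_{i>m}|G_i(1)|\le\epsilon$ with positive probability. Choose $y_2,\dots,y_m$ at which $G_i(1)<0$. By independence, $H_\infty(1,0,\dots,0)\le-\epsilon$ with positive probability.

On $\mathcal E$ we have $\limsup_n\inf_bH_n(b)<0$. If $\hb\to0$ along a subsequence, Fatou's lemma applied to $G_i+CB_i$ gives $\liminf H_n(\hb)\ge0$ along it, a contradiction.

Finally $Q(\mu_i)\le CJ(\mu_i)$ and $J(\mu_i)\ge c$. So $\Sigma_n\le C\Psi_n^{-1}\le C(\sum_{i\le n}x_ix_i^T)^{-1}$, which gives the last claim.
\end{proof}

For every $\tau\in(0,1]$, the theorem applies to Design 3 of \citet{BGMP}, $x_i=(1,i)^T$, whenever the slope is positive. It also applies to $x_i=(1,\sqrt i)^T$ with positive slope, as in Cases I and II of the efficiency study of \citet{GB16}. This contradicts no theorem of those papers, whose results concern suitably chosen roots under further conditions.

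For an explicit case, take Design 3 with $\tau=1$ and $\beta_0=(0,1)^T$, the value that \citet{BGMP} use for testing the intercept. Here $2V(y,\lambda)=A(\lambda)-2p_\lambda(y)$. We use the bound $\max_yp_\lambda(y)\le(2e\lambda)^{-1/2}$ \citep[Proposition A.2.7]{BHJ}. If $Y_1=0$, then whatever the other counts are,
\[
2\sum_{i\ge1}V(Y_i,e^i)\ge-2e^{-e}-\sqrt{2/e}\sum_{i\ge2}e^{-i/2}>-0.94 .
\]
Now let $\beta=(-3s/2,s)^T$ with $s\to\infty$. The first term of $2\sum_iV(Y_i,\mu_i(\beta))$ tends to $-1$, and the others sum to at most $\sum_{i\ge2}A(e^{s(i-3/2)})\to0$. So $\{Y_1=0\}\subset\mathcal E$. A single zero at the first design point prevents convergence, however many observations follow. For every fixed critical value, the asymptotic size of the test based on $W_n^0$ is at least $e^{-e}>0.065$.

\subsection{Polynomially growing means}

Let $x_i=(1,\log i)^T$, $o_i=0$ and $\beta_0=(\eta,\gamma)^T$ with $\gamma\ge0$, so that $\mu_i=e^\eta i^\gamma$. Here $h_n\to0$, so the balanced tests are valid for all $\gamma$. For counting measure there is a sharp threshold. We write $\chi^2_{2,\alpha}$ for the upper $\alpha$-quantile of $\chi^2_2$.

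\begin{theorem}\label{T:power}
If $\gamma\tau\le2$, the MDPDE is consistent and the tests are valid. If $\gamma\tau>2$, the MDPDE is inconsistent and, for every $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}P(W_n^0>\chi^2_{2,\alpha})\ge\alpha+(1-\alpha)\pi>\alpha .
\]
For $\eta=0$ and fixed $\tau$, we have $\pi\to1$ as $\gamma\to\infty$.
\end{theorem}

\begin{proof}
Until the last step, constants may depend on $\beta_0$. Change coordinates so that the design points are $\tilde x_i=(1,\log(i/n))^T$. For $a\ge0$, Riemann sums give $\sum_{i\le n}i^a\tilde x_i\tilde x_i^T\asymp n^{1+a}I_2$. Since $J(\mu_i)\asymp i^{\gamma(1-\tau/2)}$ and $Q(\mu_i)\asymp i^{\gamma(1-\tau)}$,
\[
\Psi_n\asymp n^{1+\gamma(1-\tau/2)}I_2,\qquad\Omega_n\asymp n^{1+\gamma(1-\tau)}I_2,\qquad\Sigma_n\asymp n^{-1-\gamma}I_2 .
\]
The maxima in (\ref{lind}) are $O(n^{-1}\log^2n)$, so Lemma \ref{L:local} applies for every $\gamma$. For $\gamma>0$ we have $\mu_i|\tilde x_i|^2\le Cn^\gamma$, and hence $\ell_n\le Cn^{\gamma\tau/2-1}$. For $\gamma=0$ we have $\ell_n\le Cn^{-1}\log^2n$. Note that $\|\hb\|_n\to0$ implies consistency.

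\emph{The case $\gamma\tau<2$.} Here $\ell_n\to0$, and Lemma \ref{L:local}(c) applies.

\emph{The case $\gamma\tau=2$.} Now $w_i\asymp1/i$ and $\ell_n\le C$. Parametrize $b$ linearly by $\theta\in\R^2$ through
\[
\sqrt{\mu_i}\,x_i^Tb=s_\theta(i/n),\qquad s_\theta(t)=t^{\gamma/2}(\theta_1+\theta_2\log t).
\]
With $t_n=\lceil nt\rceil/n$, Lemma \ref{L:one}(c) gives $\Delta_n(b)\ge c\int_0^1t_n^{-1}\min\{1,s_\theta^2(t_n)\}\,dt$. Suppose that $n\to\infty$ and $|\theta|\to\infty$ with $\theta/|\theta|$ convergent. The integrand then tends to $1/t$ for all but at most one $t$, so the integral diverges by Fatou's lemma. Hence for each $R$ there is $M$ such that, for large $n$, $\Delta_n>R$ outside $\{|\theta|\le M\}$. By Theorem \ref{T:free}, $\hb$ lies in this set with probability at least $1-C/R$.

Apply (\ref{max}) to this set. For each fixed $i$, $\sup_{|\theta|\le M}|s_\theta(i/n)|\to0$, and $\sum w_i^2<\infty$. By dominated convergence, $\sup_{|\theta|\le M}|H_n-\Delta_n|\to0$ in probability. Since $H_n(\hb)\le0$ and $R$ is arbitrary, $\Delta_n(\hb)\to0$ in probability. By (\ref{loc}), $\|\hb\|_n\to0$ in probability, and Lemma \ref{L:local}(c) applies.

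\emph{The case $\gamma\tau>2$.} Theorem \ref{T:sum} gives inconsistency, and $W_n^0\to\infty$ on $\mathcal E$. Put $q=\chi^2_{2,\alpha}$. On $\{W_n^0\le q\}$ we have $\|\hb\|_n^2\le q\max_i\mu_i\tilde x_i^T\Sigma_n\tilde x_i\le Cq/n$. So $W_n^0=|Z_n|^2+o_P(1)$ there, by Lemma \ref{L:local}(b).

By (\ref{lind}), any fixed number of observations contribute $o_P(1)$ to $Z_n$. So $Z_n$ is asymptotically independent of each event that depends on finitely many $Y_i$, and by approximation also of $\mathcal E$. Therefore
\[
\limsup_nP(W_n^0\le q)\le\lim_nP(|Z_n|^2\le q,\ \mathcal E^c)=(1-\alpha)(1-\pi).
\]

\emph{The limit of $\pi$.} Let $\eta=0$, so that $\mu_1=\mu_*=1$ and the constants of Lemma \ref{L:one} do not depend on $\gamma$. We have $E\psi(Y_1,1)=A'(1)/(1+\tau)<0$, and $\psi(y,1)$ is negative only at $y=0$. So $\psi(0,1)<E\psi(Y_1,1)<\psi(y,1)$ for $y\ge1$, and $G_1'(0)$ never vanishes. Thus $\min_{|u|\le1}G_1(u)$ is a negative variable whose law does not depend on $\gamma$. On the other hand,
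\[
E\sum_{i\ge2}\sup_{|u|\le1}|G_i(u)|\le C\sum_{i\ge2}i^{-\gamma\tau/2}\to0\qquad\text{as }\gamma\to\infty .
\]
Hence $P\{\min_{|u|\le1}H_\infty(u,0)<0\}\to1$.
\end{proof}

For every $\gamma$ the sandwich matrix has the same order as $F_n^{-1}$. A calculation of contiguous power therefore gives no sign of the threshold.

\section{Concluding remarks and the choice of $\tau$ and $\nu$}\label{S:end}

The tuning parameter is usually chosen to trade efficiency against robustness. With counting measure, the design imposes a further constraint. The series (\ref{series}) decreases in $\tau$, so the values of $\tau$ that give consistency form an interval with left endpoint $0$. It may be empty, as in the first two examples, and it ends at $\min(1,2/\gamma)$ in the third.

A balanced measure removes this constraint. The simplest is $\nu(y)=p_y(y)$, for which $f_\lambda^\tau(y)=e^{-\tau K(y,\lambda)}$. For this choice, the central limit theorem and bounded convergence give $J(\mu)/\mu\to(1+\tau)^{-3/2}$ and $Q(\mu)/\mu\to(1+2\tau)^{-3/2}$ as $\mu\to\infty$. Hence, as $\min_i\mu_i\to\infty$,
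\[
F_n^{1/2}\Sigma_nF_n^{1/2}\to\Big(1+\frac{\tau^2}{1+2\tau}\Big)^{3/2}I_k
\]
uniformly over designs. This is the factor that governs the power of the tests in normal regression.

Our results do not cover true means that tend to zero, or $\tau>1$. The failures of consistency and level concern the minimizer. Except where it is excluded, as in Section \ref{S:conv}, a well-behaved local root may exist although the objective function does not select it. Finally, we have not evaluated $\pi$ in general, and it may be small when $\tau$ is small.

\appendix
\section{Proof of Lemma \ref{L:one}}\label{S:app}

We drop the index $i$ and write $\lambda=\mu e^u$ and $K=K(y,\lambda)$. The inequality $\log z\le z-1$, applied to $\sqrt{\lambda/y}$ and to $y/\lambda$, gives $(\sqrt y-\sqrt\lambda)^2\le K\le(y-\lambda)^2/\lambda$. From the lower bound,
\begin{equation}\label{K1}
|y-\lambda|\le2\sqrt{\min(y,\lambda)K}+K,\qquad1+\max(y,\lambda)\le2\{1+\min(y,\lambda)\}(1+K).
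\end{equation}
The function $w$ inherits the doubling property. So there is $M$ such that
\begin{equation}\label{K2}
w(y)/w(\lambda)+w(\lambda)/w(y)\le C(1+K)^M .
\end{equation}
Chernoff's bound gives $P_\lambda\{K(Y,\lambda)>t\}\le2e^{-t}$. With (\ref{fac}) and (\ref{K2}) this yields $E_\lambda w(Y)\le Cw(\lambda)$ and $A(\lambda)\asymp w(\lambda)$; for the lower bound, restrict to $K\le2$. Let $B=Cw(\mu)\{1+K(Y,\mu)\}^{M+1}$, with $C$ so large that
\[
B\ge w(\mu)+w(Y)\{1+K(Y,\mu)\}.
\]
Then $EB^2\le Cw(\mu)^2$. When $\sqrt\mu|u|\le1$ or $|u|\le1$, we have $1+\lambda\asymp\mu$ and $w(\lambda)\asymp w(\mu)$.

\medskip\noindent\emph{Part (a).} We have $\partial_uK=\lambda-y$ and $\partial_u^2K=\partial_u^3K=\lambda$. By (\ref{K1}), for $a\in\{\tau,1+\tau\}$ and $j\le3$,
\[
|\partial_u^je^{-aK}|\le C(1+\lambda)^{j/2}(1+K)^je^{-aK}\le C(1+\lambda)^{j/2}e^{-(a-\tau)K}.
\]
Taking $a=\tau$ gives $|\partial_u^jf_\lambda^\tau(y)|\le C(1+\lambda)^{j/2}w(y)$. Taking $a=1+\tau$ in $A(\lambda)=\sum_yp_y(y)w(y)e^{-(1+\tau)K}$ gives $|\partial_u^jA|\le C(1+\lambda)^{j/2}w(\lambda)$. Termwise differentiation is allowed because $w$ grows at most polynomially. These bounds, together with $0\le f_\lambda^\tau\le w$ and $0\le A(\lambda)\le Cw(\lambda)$, prove (a).

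\medskip\noindent\emph{Parts (b) and (c).} Differentiation gives $G'(u)=E_\lambda\psi(\cdot,\lambda)-\psi(Y,\lambda)$. By (\ref{K1}) and (\ref{K2}),
\[
|y-\lambda|^lf_\lambda^{j\tau}(y)\le C(1+\lambda)^{l/2}w(\lambda)^j,\qquad0\le l\le3,\quad j=1,2.
\]
This bounds $G'(0)$ and the moments $m_{l,j}=E_\lambda[(Y-\lambda)^lf_\lambda^{j\tau}(Y)]$. We have $J=m_{2,1}$, $Q=m_{2,2}-m_{1,1}^2$ and $\partial_um_{l,j}=(1+j\tau)m_{l+1,j}-l\lambda m_{l-1,j}$. This gives the upper bounds for $J$ and $Q$. For $\sqrt\mu|u|\le1$ it also gives $|\partial_uJ|\le Cw(\mu)\mu^{3/2}$ and $|\partial_uQ|\le Cw(\mu)^2\mu^{3/2}$. The claims about ratios follow once the lower bounds are proved.

Let $\Lambda(y)=\log\{p_\lambda(y)/p_\mu(y)\}=uy-\lambda+\mu$. Then
\[
d(u)=E\big[f_\mu^\tau(Y)\,g(\Lambda(Y))\big],\qquad g(z)=\frac{e^{(1+\tau)z}-1}{1+\tau}-\frac{e^{\tau z}-1}{\tau}.
\]
Since $g'(z)=e^{\tau z}(e^z-1)$, we have $g(z)\ge c\min(1,z^2)$, $d'(0)=0$ and $d''(0)=J(\mu)$.

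Let $N=\lceil\sqrt\mu\rceil\asymp\sqrt\mu$, and consider the $N$ disjoint pairs $(y,y+N)$ with $\lfloor\mu\rfloor-N<y\le\lfloor\mu\rfloor$. Their members are nonnegative integers within distance $N$ of $\mu$. So at each of them $K(\cdot,\mu)\le C$, $p_\mu\ge c/N$ and $f_\mu^\tau\ge cw(\mu)$. Since $y\le\mu<y+N$,
\[
\psi(y+N,\mu)-\psi(y,\mu)\ge cw(\mu)N,\qquad|\Lambda(y+N)-\Lambda(y)|=N|u| .
\]
Each pair therefore contains a point at distance at least $N/2$ from $\mu$, a point where $|\psi-E\psi|\ge cw(\mu)N/2$, and a point where $|\Lambda|\ge N|u|/2$. Summing over the pairs gives
\[
J(\mu)\ge cw(\mu)\mu,\qquad Q(\mu)\ge cw(\mu)^2\mu,\qquad d(u)\ge cw(\mu)\min(1,\mu u^2).
\]
This completes (b). If $\sqrt\mu|u|\le1$, part (a) gives $d(u)\le Cw(\mu)\mu u^2$. If $\sqrt\mu|u|>1$, then $|d(u)-A(\lambda)/(1+\tau)|\le Cw(\mu)\le Cd(u)$, so $d(u)\asymp w(\mu)+w(\lambda)$. This proves (c).

\medskip\noindent\emph{Part (d).} Let $r=y/\lambda$. Since $rp_\lambda(y)=p_\lambda(y-1)$, we have $\sum_yp_\lambda^{1+\tau}(y)(r^{1+\tau}-1)=0$. Hence
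\[
-A'(\lambda)=\sum_yp_\lambda^{1+\tau}(y)\{r^{1+\tau}-1-(1+\tau)(r-1)\}.
\]
The expression in braces is positive for $r\ne1$. It is at most $\tau(r-1)^2$, because $r^\tau\le1+\tau(r-1)$. Therefore
\begin{equation}\label{Ap}
0<-\lambda A'(\lambda)\le\tau\max_yp_\lambda^\tau(y)\le C(1+\lambda)^{-\tau/2}.
\end{equation}
Now $G'(u)=\lambda A'(\lambda)/(1+\tau)-\psi(Y,\lambda)$, and (\ref{K1}) gives
\begin{equation}\label{psi}
|\psi(y,\lambda)|\le Cw(y)\sqrt{1+y}\,e^{-\tau K/2},\qquad\sqrt{1+y}\le C\sqrt\mu\,\{1+K(y,\mu)\}.
\end{equation}
Since $\tau\le1$, we have $\sqrt\mu\,w(\mu)\ge c$. It follows that $|G'(u)|\le C\sqrt\mu B$.

Finally let $|v|\le\mu^{-1/2}\le\mu_*^{-1/2}$. By (\ref{Ap}),
\[
(v-u)\lambda A'(\lambda)\le C(u-v)_+\,\mu^{-\tau/2}e^{-\tau u/2}\le Cw(\mu).
\]
It remains to show that $|u-v|\,|\psi(y,\lambda)|\le Cw(y)\{1+K(y,\mu)\}$. For $y=0$ the left side is at most $(|\log\lambda|+|\log\mu|+C)\lambda e^{-\tau\lambda}\le C(1+\mu)$, as required. For $y\ge1$ put $z=\log(\lambda/y)$. Then $K=y(e^z-1-z)\ge cy\min(z^2,|z|)$, so $\sqrt y\,|z|\le C(1+K)$. The same holds with $\mu$ in place of $\lambda$. With the second inequality in (\ref{psi}), this gives
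\[
\sqrt y\,|u-v|\le C\{1+K(y,\lambda)+K(y,\mu)\}.
\]
The first inequality in (\ref{psi}) now gives the claim.\ \rule{0.5em}{0.5em}

\end{document}
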